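\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Supermodularity of the Sharma-Mittal Entropy Has Phase Transitions on Random Pairs in the Majorization Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

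\begin{document}

\maketitle

\begin{abstract}
Bruno and Vaccaro showed that the Sharma-Mittal entropy $S_{\alpha,\beta}$ is supermodular on the majorization lattice when $\alpha>0$ and $\beta\le\alpha$. We study how far this range can be enlarged if the inequality is required only for most pairs of distributions on $n\to\infty$ outcomes. Fix $\beta>\alpha>0$. For two independent uniformly random distributions, the probability of a violation tends to $1$ if $\alpha<2$, to a limit in $(0,1)$ if $\alpha=2$, and to $0$ if $\alpha>2$. More precisely, the largest admissible value of $\beta-\alpha$, divided by $(\ln n)^{\alpha-2}$, has a nondegenerate limit law, which we identify. For the Schmidt spectra of two independent Haar-random states of $\mathbb{C}^n\otimes\mathbb{C}^n$ the transition is reversed: the probability tends to $0$ if $\alpha<1/2$ and to $1$ if $\alpha>1/2$.
\end{abstract}

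\section{Introduction}

Majorization compares probability distributions according to how concentrated they are \cite{MO}. It is only a partial order, but any two distributions $\bp,\bq$ have a greatest lower bound $\bp\wedge\bq$ and a least upper bound $\bp\vee\bq$ \cite{CV}. By Nielsen's theorem \cite{N}, this lattice also describes which bipartite pure quantum states can be turned into one another by local operations and classical communication.

Entropies replace the partial order by a number, and one would like to know how that number behaves under the lattice operations. The Sharma-Mittal family $S_{\alpha,\beta}$ \cite{SM} is well suited to this question. Its order $\alpha$ decides how distributions are ranked, while $\beta$ changes only the scale of measurement. The choices $\beta=1$ and $\beta=\alpha$ give the R\'enyi and Tsallis entropies.

Cicalese and Vaccaro \cite{CV} discovered that the Shannon entropy is supermodular on the majorization lattice. Yadav and Shkel \cite{YS} proved the same for the Tsallis entropies and for the R\'enyi entropies of order $\alpha\ge1$, and showed that it fails for R\'enyi orders in $(0,1)$. St\'evins \textit{et al.}\ \cite{SJDC} derived supermodularity from a single majorization relation, and equality cases were examined in \cite{HKD}. Bruno and Vaccaro \cite{BV} proved that
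\begin{equation}\label{eq:sm}
S_{\alpha,\beta}(\bp)+S_{\alpha,\beta}(\bq)\le S_{\alpha,\beta}(\bp\wedge\bq)+S_{\alpha,\beta}(\bp\vee\bq)
\end{equation}
for all pairs whenever $\alpha>0$ and $\beta\le\alpha$, and gave a counterexample for $(\alpha,\beta)=(2,3)$. Their example has four outcomes and satisfies the exact coincidence $p_1+p_2=q_1+q_2$. It leaves open whether violations are rare, in which case \eqref{eq:sm} would hold in a larger range for nearly all pairs.

There are two standard ways to give a meaning to ``nearly all'': the uniform measure on the simplex, and the law of the Schmidt spectrum of a Haar-random state. Cunden \textit{et al.}\ \cite{CFFG} proved that two independent samples from the first are incomparable with probability tending to one. Jain, Kwan and Michelen \cite{JKM} proved this for the second, confirming a conjecture of Nielsen. Meets and joins of uniform samples were studied, from the viewpoint of extreme value theory, by Bisi \textit{et al.}\ \cite{BCGL}. To our knowledge, the probability that \eqref{eq:sm} fails has not been studied in either model.

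In this paper we attach to each pair the largest $\beta$ for which \eqref{eq:sm} holds, and call it $\beta^*$. The theorem of \cite{BV} says that $\beta^*\ge\alpha$. For independent uniform distributions on $n$ outcomes and every fixed $\alpha>0$, we prove that
\[
\frac{\beta^*-\alpha}{(\ln n)^{\alpha-2}}
\]
converges in law to a positive random variable built from two Poisson processes and a Gaussian process (Theorem~\ref{thm:uniform}). For independent Haar-random states of $\mathbb{C}^n\otimes\mathbb{C}^n$ we prove that, with probability tending to one, $\beta^*-\alpha=n^{1-2\alpha+o(1)}$ if $0<\alpha\le1/2$, and $\beta^*-\alpha$ is at most a negative power of $n$ if $\alpha>1/2$ (Theorem~\ref{thm:haar}). For fixed $\beta>\alpha>0$, the probability that \eqref{eq:sm} \emph{fails} therefore has the following limits.
\begin{center}
\begin{tabular}{l|ccccc}
 & $\alpha<\frac12$ & $\alpha=\frac12$ & $\frac12<\alpha<2$ & $\alpha=2$ & $\alpha>2$\\[2pt]\hline
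uniform distributions & $1$ & $1$ & $1$ & in $(0,1)$ & $0$\\
Haar-random states & $0$ & not determined & $1$ & $1$ & $1$
\end{tabular}
\end{center}
Thus, for every $\beta>\alpha>0$, nearly every pair is a counterexample in at least one of the two models. On the other hand, each model has a range of orders in which the restriction $\beta\le\alpha$ can be dropped for nearly all pairs.

Both transitions come from a competition between two effects. Crossings of the two Lorenz curves create slack in the Tsallis case of \eqref{eq:sm}. Raising $\beta$ uses up this slack, at a rate set by the fluctuations of all the components. The transition at $\alpha=2$ is caused by crossings among the few largest components, and the one at $\alpha=1/2$ by crossings among the few smallest.

\section{Preliminaries}

We denote by $\cP_n$ the set of probability vectors $\bp=(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n$. For $\bz\in\mathbb{R}^n$ and $0\le k\le n$, put $L_\bz(k)=\sum_{i\le k}z_i$.

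\begin{definition}
For $\bp,\bq\in\cP_n$ we write $\bp\preceq\bq$ if $L_\bp(k)\le L_\bq(k)$ for all $k$.
\end{definition}

The lattice operations are as follows \cite{CV}. The partial sums of $\bp\wedge\bq$ are $\min\{L_\bp,L_\bq\}$. Those of $\bp\vee\bq$ form the least concave majorant of $\max\{L_\bp,L_\bq\}$. In particular, $\bp\vee\bq$ arises from the increments of $\max\{L_\bp,L_\bq\}$ by averaging over blocks.

The order $\alpha>0$ is fixed throughout, and limits are taken as $n\to\infty$ unless stated otherwise. The positive constants $c,C$, and those implicit in $\asymp$, may depend on $\alpha$. We write $\Rightarrow$ for convergence in law, $O_P$ and $o_P$ for orders in probability, and $t_\pm=\max\{\pm t,0\}$.

\subsection{Entropies}

With natural logarithms, the R\'enyi entropy is $H_\alpha(\bp)=\frac1{1-\alpha}\ln\sum_ip_i^\alpha$, and $H_1$ is the Shannon entropy. For $\beta\in\mathbb{R}$, the Sharma-Mittal entropy is
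\[
S_{\alpha,\beta}(\bp)=\phi_\beta(H_\alpha(\bp)),\qquad \phi_\beta(h)=\int_0^he^{(1-\beta)s}\,ds .
\]
For $\alpha,\beta\ne1$ this equals $\frac1{1-\beta}\big[(\sum_ip_i^\alpha)^{(1-\beta)/(1-\alpha)}-1\big]$.

\subsection{Log-concave random variables}

Log-concavity of probability measures is preserved by products, linear images and weak limits. A real log-concave variable $Z$ with standard deviation $\sigma>0$ satisfies, for all $r>0$,
\begin{equation}\label{eq:lc}
\Prob(|Z|\le r)\le 2r/\sigma,\qquad \Prob(|Z-\E Z|>r\sigma)\le e^{1-r};
\end{equation}
see \cite[Section 5]{LV}. The proofs of incomparability in \cite{CFFG,JKM} rest on the near-independence of distant scales. We use that idea in the following form.

\begin{lemma}\label{lem:sign}
Let $Z_1,Z_2,\dots$ be log-concave variables of variance one that converge weakly to $0$ in $L^2$. Almost surely, the sequence has infinitely many positive terms and infinitely many negative terms.
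\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $Z_k\ge0$ for all $k\ge k_0$, and let $\pi$ be its probability. By \eqref{eq:lc}, $\Prob(|Z_k|\le\pi/4)\le\pi/2$. Hence $\E[Z_k\one_{\mathcal E}]\ge\pi^2/8$ for all $k\ge k_0$, and weak convergence forces $\pi=0$. The same argument applies to $-Z_k$.
\end{proof}

\section{The critical parameter of a pair of distributions}

\begin{definition}
The \emph{critical parameter} $\beta^*=\beta^*(\bp,\bq)$ is the supremum of the real numbers $\beta$ for which \eqref{eq:sm} holds.
\end{definition}

In this section we express $\beta^*$ through three integrals. Let $\bp,\bq\in\cP_n$ have positive components, and put
\[
\bx=n\bp,\quad \by=n\bq,\quad \bw=n(\bp\wedge\bq),\quad \bv=n(\bp\vee\bq),\quad D(k)=L_\bx(k)-L_\by(k).
\]
If $\bz$ is any of these four vectors and $t\ge0$, let
\begin{equation}\label{eq:U}
U_\bz(t)=\sum_i(z_i-t)_+=\max_{0\le k\le n}\{L_\bz(k)-tk\}.
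\end{equation}
The expression in braces increases up to $k=N_\bz(t):=\#\{i:z_i>t\}$ and is nonincreasing afterwards. Passing to a least concave majorant does not change a maximum of this form, so $U_\bv=\max\{U_\bx,U_\by\}$. Define
\[
\Delta=U_\bx-U_\by,\qquad \gamma=\min\{U_\bx,U_\by\}-U_\bw,
\]
\[
A_\pm=\int_0^\infty t^{\alpha-2}\Delta(t)_\pm\,dt,\qquad B=\int_0^\infty t^{\alpha-2}\gamma(t)\,dt .
\]
By \eqref{eq:U} we have $\gamma\ge0$. This is a restatement of the majorization relation of \cite{SJDC}.

For $g\in C^2(0,\infty)$ and any two of the four vectors, Taylor's formula around a point below all their components gives
\begin{equation}\label{eq:taylor}
\sum_ig(z_i)-\sum_ig(z_i')=\int_0^\infty g''(t)\,\big(U_\bz(t)-U_{\bz'}(t)\big)\,dt .
\end{equation}
Let $f(t)=(t^\alpha-t)/(\alpha(\alpha-1))$, with $f(t)=t\ln t$ if $\alpha=1$, and let $F(\bz)=\sum_if(z_i)$. Since $f''(t)=t^{\alpha-2}$, we obtain
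\begin{equation}\label{eq:AB}
A_+=F(\bv)-F(\by),\quad A_-=F(\bv)-F(\bx),\quad B=F(\bx)+F(\by)-F(\bw)-F(\bv).
\end{equation}
If $A_+A_-=0$, then $\bp$ and $\bq$ are comparable, \eqref{eq:sm} is an equality for every $\beta$, and $\beta^*=\infty$.

\begin{lemma}\label{lem:crit}
If $A_+,A_->0$, then $\alpha\le\beta^*<\infty$, and \eqref{eq:sm} holds exactly for $\beta\le\beta^*$. Along any sequence of such pairs with
\[
\frac1n\sum_ix_i^\alpha\to M\in(0,\infty),\qquad A_\pm=o(n),\qquad B=o(\min\{A_+,A_-\}),
\]
we have
\begin{equation}\label{eq:crit}
\beta^*-\alpha=(1+o(1))\,\frac{M}{\alpha}\cdot\frac{nB}{A_+A_-}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\kappa=\alpha/\sum_iv_i^\alpha$ and $h(s)=\frac1{1-\alpha}\ln(1+(1-\alpha)s)$, with $h(s)=s$ if $\alpha=1$. From the definitions,
\[
H_\alpha(\bz/n)-H_\alpha(\bv/n)=h\big(\kappa(F(\bv)-F(\bz))\big).
\]
Put $a_\pm=\kappa A_\pm$, $a=a_++a_-$, $b=\kappa B$ and $\psi=\phi_\beta\circ h$. Since $\phi_\beta(r+s)-\phi_\beta(r)=e^{(1-\beta)r}\phi_\beta(s)$, it follows from \eqref{eq:AB} that \eqref{eq:sm} is equivalent to
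\[
\psi(a+b)-\psi(a)\ge\psi(a_+)+\psi(a_-)-\psi(a).
\]
With $\theta=\beta-\alpha$ we have $\psi(0)=0$, $\psi'=e^{-\theta h}$ and $\psi''=-\theta h'e^{-\theta h}$. After division by $\psi'(a)$, the inequality becomes
\begin{equation}\label{eq:theta}
\int_a^{a+b}e^{-\theta(h(s)-h(a))}\,ds\ \ge\ \theta\int_0^{a_+}\!\!\int_0^{a_-}h'(r+s)\,e^{\theta(h(a)-h(r+s))}\,dr\,ds .
\end{equation}
This holds for $\theta\le0$. For $\theta\ge0$ the left side is nonincreasing in $\theta$, while the right side increases strictly from $0$ to $\infty$. The first assertion follows, and \eqref{eq:theta} is an equality at $\theta^*=\beta^*-\alpha$.

Under the asymptotic assumptions, $\sum_iv_i^\alpha=\sum_ix_i^\alpha+\alpha(\alpha-1)A_-\sim nM$. Hence $a+b\to0$, and $h'=1+o(1)$ on $[0,a+b]$. Equality in \eqref{eq:theta} first gives $\theta^*\le(1+o(1))b/(a_+a_-)$. As $b=o(\min\{a_+,a_-\})$, this implies $\theta^*(a+b)\to0$. Both exponentials in \eqref{eq:theta} are then $1+o(1)$, so $\theta^*=(1+o(1))b/(a_+a_-)$, which is \eqref{eq:crit}.
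\end{proof}

By the usual subsequence argument, the lemma also holds for random pairs, with all limits taken in probability. The next lemma ties $B$ to the sign changes of $D$.

\begin{lemma}\label{lem:local}
The following statements hold.
\begin{enumerate}
\item[(i)] $\gamma(t)\le\sum_i(t-x_i)_+$.
\item[(ii)] Let $0\le i\le j\le n$, and suppose that $k$, $N_\bx(t)$ and $N_\by(t)$ all lie in $[i,j]$. If $\sum_{i<r\le j}(|x_r-t|+|y_r-t|)\le R$, then $\gamma(t)\le R\,\one\{|D(k)|\le R\}$.
\item[(iii)] If $D(k-1)D(k)<0$, then $B\ge|D(k-1)D(k)|\min\{x_k^{\alpha-2},y_k^{\alpha-2}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $U_\bw(t)\ge n-nt$ and $U_\bx(t)=n-nt+\sum_i(t-x_i)_+$.

(ii) The hypothesis gives $U_\bx(t)\le L_\bx(k)-tk+R$, and likewise for $\by$. Taking the minimum yields $\gamma(t)\le R$. If $D(k)>R$, then $D$ is positive on $[i,j]$. Thus $L_\bw$ and $L_\by$ agree at $N_\by(t)$, so $U_\bw(t)\ge U_\by(t)$ and $\gamma(t)=0$. The case $D(k)<-R$ is symmetric.

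(iii) Let $\bu$ have partial sums $\max\{L_\bx,L_\by\}$. Jensen's inequality gives $F(\bv)\le F(\bu)$, and therefore
\[
B\ge\sum_r\big[f(x_r)+f(y_r)-f(w_r)-f(u_r)\big].
\]
Every term is nonnegative, because $u_r=y_r+D(r)_+-D(r-1)_+$ lies between $x_r$ and $y_r$, and $u_r+w_r=x_r+y_r$. By symmetry, assume that $d=-D(k-1)$ and $d'=D(k)$ are positive. The $k$th term is then $f(y_k+d+d')+f(y_k)-f(y_k+d)-f(y_k+d')$, which is at least $dd'\min_{[y_k,x_k]}f''$.
\end{proof}

\section{Supermodularity of the Sharma-Mittal entropy on uniformly random pairs}

In this section $\bp$ and $\bq$ are independent and uniform on $\cP_n$. As in \cite{CFFG,JKM}, we represent them by exponential variables. Let $E_j,E_j'$, $j\ge1$, be independent exponentials of mean one. By R\'enyi's representation \cite{Re}, the numbers $X_k=\sum_{j=k}^nE_j/j$ are distributed as the decreasing rearrangement of $n$ independent exponentials. We may therefore take
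\begin{equation}\label{eq:renyi}
x_k=X_k/\bar E,\qquad \bar E=\frac1n\sum_{j\le n}E_j=\frac1n\sum_{k\le n}X_k,
\end{equation}
and define $\by$ in the same way from the $E_j'$.

The limit law has two ingredients. The first describes the largest components. Almost surely, the limits
\[
\xi_k=\lim_n(x_k-\ln n),\qquad \eta_k=\lim_n(y_k-\ln n)
\]
exist, because $\sum_j(E_j-1)/j$ converges and $(\bar E-1)\ln n\to0$. By the classical limit theorem for exponential extremes, they are the decreasingly ordered points of two independent Poisson processes on $\mathbb{R}$ with intensity $e^{-s}ds$. Put $P_k(s)=\sum_{i\le k}(\xi_i-s)$ and $Q_k(s)=\sum_{i\le k}(\eta_i-s)$ for $k\ge0$, and let
\[
\gamma_\infty(s)=\min\Big\{\max_kP_k(s),\max_kQ_k(s)\Big\}-\max_k\min\{P_k(s),Q_k(s)\},\qquad \Xi=\int_{\mathbb{R}}\gamma_\infty(s)\,ds .
\]
The second ingredient is a continuous centered Gaussian process $G$ on $[0,\infty)$, independent of $\Xi$, with
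\begin{equation}\label{eq:cov}
\E\,G(s)G(t)=2e^{-t}(2+t-s)-2e^{-s-t}\big(1+(1+s)(1+t)\big),\qquad s\le t .
\end{equation}
We write $\cA_\pm=\int_0^\infty t^{\alpha-2}G(t)_\pm\,dt$. The next proof also shows that $G$ exists and that $\cA_\pm<\infty$.

\begin{lemma}\label{lem:bulk}
We have $n^{-1/2}(A_+,A_-)\Rightarrow(\cA_+,\cA_-)$. The convergence holds jointly with any fixed real random variable determined by $(E_j,E_j')_{j\ge1}$, and the limit is independent of that variable.
\end{lemma}
\begin{proof}
Fix $t>0$ and put $d=1/\bar E-1=O_P(n^{-1/2})$. For $u>0$,
\[
\big|(u+du-t)_+-(u-t)_+-du\one\{u>t\}\big|\le|d|u\,\one\{|u-t|\le|d|u\}.
\]
By the law of large numbers, the sum of the right side over $u=X_1,\dots,X_n$ is $o_P(\sqrt n)$, and $\frac1n\sum_iX_i\one\{X_i>t\}\to(1+t)e^{-t}$ in probability. Hence
\[
U_\bx(t)-ne^{-t}=\sum_i\big[(X_i-t)_+-e^{-t}-(1+t)e^{-t}(X_i-1)\big]+o_P(\sqrt n).
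\]
For an exponential variable $X$ and $s\le t$, we have $\E(X-s)_+(X-t)_+=e^{-t}(2+t-s)$. The central limit theorem now shows that the finite-dimensional laws of $\Delta/\sqrt n$ converge to centered Gaussian laws with covariance \eqref{eq:cov}.

For fixed $J$, replace $E_j$ and $E_j'$ by $1$ for all $j\le J$. By \eqref{eq:renyi}, this moves $\bx$ and $\by$ by $O_P(1)$ in $\ell^1$, and so changes $\Delta(t)$ by $O_P(1)$. The finite-dimensional convergence therefore holds jointly with $(E_j,E_j')_{j\le J}$, with an independent limit. The same follows for any function of the whole sequence, since it is a limit in probability of functions of finitely many terms.

It remains to integrate over $t$. Let $\tilde x_1,\dots,\tilde x_n$ be the components of $\bx$ in uniformly random order. For $n\ge2$, each has density at most $1$ and satisfies $\Prob(\tilde x_1>t)=(1-t/n)_+^{n-1}\le e^{-t/2}$. Moreover, $\tilde x_2$ equals $n-\tilde x_1$ times a nonnegative variable independent of $\tilde x_1$. For monotone $g$ it follows that $\Cov(g(\tilde x_1),g(\tilde x_2))\le0$, so $\Var\sum_ig(x_i)\le n\,\E g(\tilde x_1)^2$. Applying this to $(u-t)_+$, $(t-u)_+$ and $(u-s)_+-(u-t)_+$, we get
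\[
\E\,\Delta(t)^2\le Cn\min\{t^3,e^{-t/2}\},\qquad \E(\Delta(t)-\Delta(s))^2\le2n(t-s)^2 .
\]
These bounds pass to $G$ without the factor $n$. In particular, $G$ has a continuous version. They also show that $A_\pm/\sqrt n$ and $\cA_\pm$ can be approximated in mean, uniformly in $n$, by Riemann sums over the same finite grids. This completes the proof.
\end{proof}

\begin{lemma}\label{lem:law}
Almost surely $\cA_+,\cA_->0$. The law of $\cA_+\cA_-$ has no atoms and gives positive mass to every open subinterval of $(0,\infty)$.
\end{lemma}
\begin{proof}
By \eqref{eq:cov}, as $k\to\infty$ we have $\Var G(k)\sim4e^{-k}$, and $\E\,G(s)G(k)=O(ke^{-k})$ for fixed $s$. Hence $G(k)/\sqrt{\Var G(k)}$ converges weakly to $0$. By Lemma~\ref{lem:sign}, $G$ takes both signs, so $\cA_\pm>0$.

Regard $G$ as a Gaussian element of $L^1(t^{\alpha-2}dt)$. On this space the functionals $\cA_\pm$ are continuous, convex, positively homogeneous and bounded by the norm. The support of $G$ is a linear subspace, and $G=\sum_j\zeta_je_j$ in norm, with deterministic $e_j$ and independent standard normal $\zeta_j$ \cite[Chapter 3]{Bo}. By homogeneity, $\cA_+\cA_-$ takes every positive value on the support. This proves the assertion about intervals.

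To exclude atoms, write $G=R\Theta+G'$, where $R=(\sum_{j\le J}\zeta_j^2)^{1/2}$ and $G'=\sum_{j>J}\zeta_je_j$. The variable $R$ has a density and is independent of $(\Theta,G')$. The two convex functions $r\mapsto\cA_\pm(r\Theta+G')$ are at most $\|G'\|$ at $r=0$, so each is strictly increasing once it exceeds $\|G'\|$. For any $a>0$ it follows that
\[
\Prob\big(\cA_+\cA_-=a,\ \min\{\cA_+,\cA_-\}>\|G'\|\big)=0 .
\]
Letting $J\to\infty$ gives $\Prob(\cA_+\cA_-=a)=0$.
\end{proof}

We turn to $B$. The main estimate says that only the largest components contribute to it.

\begin{lemma}\label{lem:tail}
For every $\varepsilon>0$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\ \Prob\Big(\int_0^{\ln(n/2K)}t^{\alpha-2}\gamma(t)\,dt>\varepsilon(\ln n)^{\alpha-2}\Big)=0 .
\]
\end{lemma}
\begin{proof}
Let $\ell_k=\min\{k,n+1-k\}$ and $\mu_k=\E x_k=\sum_{j=k}^n1/j$. The vector $(E_j/\bar E)_{j\le n}$ is uniform on a simplex. Its linear functionals are therefore log-concave, and
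\[
\Var\sum_ja_jE_j/\bar E=\frac n{n+1}\sum_j(a_j-\bar a)^2,\qquad \bar a=\frac1n\sum_ja_j .
\]
In particular, $\Var x_k\le\sum_{j=k}^nj^{-2}\le2\ell_k/k^2$.

The coefficients of $L_\bx(k)$ are $a_j=\min\{1,k/j\}$. Let $1\le k<n$ and $m=\lceil\min\{k,n-k\}/2\rceil\ge\ell_k/4$. At least $m$ coefficients equal $1$. At least $m$ others, those with $j\ge k+m$, are at most $1-m/(2k)$. Pairing them gives
\begin{equation}\label{eq:varD}
\Var D(k)\ge c\,\ell_k^3/k^2 .
\end{equation}

Let $\cG_K$ be the event that $|x_k-\mu_k|$ and $|y_k-\mu_k|$ are at most $\ell_k^{0.6}/k$ whenever $\ell_k\ge K$. By \eqref{eq:lc}, its complement has probability at most $4\sum_{\ell\ge K}\exp(1-\ell^{0.1}/\sqrt2)$. This tends to $0$ as $K\to\infty$, uniformly in $n$.

Suppose that $\cG_K$ holds, that $\ell=\ell_k\ge2K$, and that $t\in I_k:=[\mu_{k+1},\mu_k]$. Put $d=\lceil10\ell^{0.6}\rceil$, which is at most $\ell/2$ when $K$ is large. For $|i-k|\le d$, both $x_i$ and $y_i$ are within $3\ell^{0.6}/k$ of $\mu_i$, and hence within $C\ell^{0.6}/k$ of $t$. Also, $\mu_{k-d}-t$ and $t-\mu_{k+d}$ are at least $6\ell^{0.6}/k$. Thus $N_\bx(t)$ and $N_\by(t)$ lie in $[k-d,k+d]$, and Lemma~\ref{lem:local}(ii) applies with $R=C\ell^{1.2}/k$. By \eqref{eq:lc} and \eqref{eq:varD},
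\[
\E[\gamma(t)\one_{\cG_K}]\le\frac{2R^2}{\sqrt{\Var D(k)}}\le\frac{C\ell_k^{0.9}}{k}.
\]
The interval $I_k$ has length $1/k$, and $t\asymp\mu_k\asymp\ln((n+1)/k)$ on it. On $\cG_K$, the expected contribution of all these intervals to $B$ is therefore at most
\[
C\sum_{k:\,\ell_k\ge2K}\mu_k^{\alpha-2}\ell_k^{0.9}k^{-2}\le CK^{-0.1}(\ln n)^{\alpha-2}+Cn^{-0.05}(\ln n)^{\alpha}+Cn^{-\alpha}\sum_{\ell\le n}\ell^{\alpha-1.1}.
\]
The three terms come from $k\le\sqrt n$, from $\sqrt n<k\le n/2$, and from $k>n/2$. The last two are bounded by a negative power of $n$.

For large $n$, these intervals cover $[4K/n,\ln(n/2K)]$. Finally, Lemma~\ref{lem:local}(i) gives $\E\gamma(t)\le nt^2/2$, so $[0,4K/n]$ contributes at most $CK^{\alpha+1}n^{-\alpha}$ in expectation. The lemma follows from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:edge}
Almost surely $0<\Xi<\infty$, and $B/(\ln n)^{\alpha-2}\to\Xi$ in probability.
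\end{lemma}
\begin{proof}
Fix $K$, and choose a random $k_0$ with $\xi_{k_0},\eta_{k_0}<-\ln(2K)$. For large $n$ and $t\ge\ln(n/2K)$, the three maxima \eqref{eq:U} that define $\gamma(t)$ may be restricted to $k\le k_0$. Hence $\gamma(\ln n+s)\to\gamma_\infty(s)$ uniformly for $s\ge-\ln(2K)$. For large $n$, both functions vanish when $s>\xi_1+1$. It follows that, almost surely,
\[
(\ln n)^{2-\alpha}\int_{\ln(n/2K)}^\infty t^{\alpha-2}\gamma(t)\,dt\ \longrightarrow\ \Xi_K:=\int_{-\ln(2K)}^\infty\gamma_\infty(s)\,ds<\infty .
\]
By Lemma~\ref{lem:tail}, the nondecreasing sequence $\Xi_K$ is Cauchy in probability. So $\Xi<\infty$, and the same lemma gives the stated convergence.

For fixed $k$, the variable $D(k)$ converges almost surely to
\[
D_\infty(k)=\sum_{j\ge1}(E_j-E_j')\min\{1,k/j\}.
\]
This variable is log-concave and has variance at least $2k$, while its coefficients are at most $1$. After normalization to variance one, it therefore converges weakly to $0$ as $k\to\infty$. Almost surely no $D_\infty(k)$ with $k\ge1$ vanishes, so Lemma~\ref{lem:sign} yields a $k$ with $D_\infty(k-1)D_\infty(k)<0$. Passing to the limit in Lemma~\ref{lem:local}(iii) gives $\Xi\ge|D_\infty(k-1)D_\infty(k)|>0$.
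\end{proof}

We can now determine the critical parameter of a uniformly random pair.

\begin{theorem}\label{thm:uniform}
Let $\alpha>0$, and let $\bp,\bq$ be independent and uniform on $\cP_n$. Then
\[
\frac{\beta^*(\bp,\bq)-\alpha}{(\ln n)^{\alpha-2}}\ \Rightarrow\ W_\alpha:=\Gamma(\alpha)\,\frac{\Xi}{\cA_+\cA_-},
\]
where $\Gamma$ is Euler's gamma function. Almost surely $0<W_\alpha<\infty$, and the distribution function of $W_\alpha$ is continuous and strictly increasing on $[0,\infty)$.
\end{theorem}
\begin{proof}
By the law of large numbers, $\frac1n\sum_ix_i^\alpha\to\Gamma(\alpha+1)$ in probability. Lemmas~\ref{lem:bulk} and~\ref{lem:edge} give
\[
\Big(\frac{A_+}{\sqrt n},\frac{A_-}{\sqrt n},\frac{B}{(\ln n)^{\alpha-2}}\Big)\Rightarrow(\cA_+,\cA_-,\Xi),
\]
with $\Xi$ independent of $(\cA_+,\cA_-)$. All three limits are positive and finite. Hence Lemma~\ref{lem:crit} applies, and \eqref{eq:crit} gives the convergence. The properties of $W_\alpha$ follow from Lemma~\ref{lem:law} by conditioning on $\Xi$.
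\end{proof}

\begin{corollary}\label{cor:uniform}
Fix $\beta>\alpha>0$. For independent uniform $\bp,\bq\in\cP_n$, the probability that \eqref{eq:sm} fails tends to $1$ if $\alpha<2$, to $\Prob(W_2<\beta-2)\in(0,1)$ if $\alpha=2$, and to $0$ if $\alpha>2$. More generally, for any $\alpha>0$ and any sequence $\beta_n\ge\alpha$, inequality \eqref{eq:sm} with $\beta=\beta_n$ holds with probability tending to one if and only if $\beta_n-\alpha=o((\ln n)^{\alpha-2})$.
\end{corollary}
\begin{proof}
The inequality fails exactly when $\beta^*<\beta$. Apply Theorem~\ref{thm:uniform}.
\end{proof}

The parameters $(\alpha,\beta)=(2,3)$ of the counterexample in \cite{BV} lie on the critical line. For them, the pairs that satisfy \eqref{eq:sm} and the pairs that violate it both have positive limiting probability.

\section{Supermodularity of the Sharma-Mittal entropy on Haar-random states}

Let $Y$ be an $n\times n$ matrix of independent standard complex Gaussian variables. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $YY^*/n$, and let $T=\frac1n\sum_i\lambda_i$. The Schmidt spectrum of a Haar-random unit vector of $\mathbb{C}^n\otimes\mathbb{C}^n$ has the law of $\bp=\bx/n$, where $x_i=\lambda_i/T$. In this section $\bp$ and $\bq$ are independent with this law. We rely on four groups of known facts.

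\smallskip
\noindent\textbf{(F1) Density} \cite{ZS}. The vector $\bp$ is independent of $T=1+O_P(1/n)$. Its density on $\cP_n$ is proportional to $\prod_{i<j}(p_i-p_j)^2$, and is therefore log-concave.

\smallskip
\noindent\textbf{(F2) Rigidity.} Let $\rho(t)=\frac1{2\pi}\sqrt{(4-t)/t}$ on $(0,4]$. In this section $\mu_k$ is defined by $\int_{\mu_k}^4\rho=(k-1)/n$ for $1\le k\le n+1$, and $\delta_k=\mu_k-\mu_{k+1}$. With $\ell_k=\min\{k,n+1-k\}$ as before,
\begin{equation}\label{eq:mu}
\mu_k\asymp1,\ \ \delta_k\asymp n^{-2/3}k^{-1/3}\quad(k\le n/2);\qquad \mu_k\asymp\ell_k^2/n^2,\ \ \delta_k\asymp\ell_k/n^2\quad(n/2<k\le n).
\end{equation}
For every $\varepsilon>0$, with probability tending to one, $|\lambda_k-\mu_k|\le n^\varepsilon\delta_k$ for all $k$. See \cite[Theorem 2.10]{BEKYY} for $k\le n/2$ and \cite[Theorem 2.7]{AEK} for $k>n/2$.

\smallskip
\noindent\textbf{(F3) Polynomial statistics} \cite{KMS}. For integers $r\ge1$, we have $\frac1n\E\sum_i\lambda_i^r\to\frac1{r+1}\binom{2r}r$. If $g$ is a polynomial with $g(2+2\cos\theta)=c_0+2\sum_{s\ge1}c_s\cos s\theta$, then
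\[
\sum_ig(\lambda_i)-\E\sum_ig(\lambda_i)\Rightarrow\sum_{s\ge1}\sqrt s\,c_s\zeta_s ,
\]
jointly for finitely many $g$. Here the $\zeta_s$ are independent standard normal variables.

\smallskip
\noindent\textbf{(F4) The smallest eigenvalues.} The sequence $(4n^2\lambda_{n+1-i})_{i\ge1}$ converges in finite-dimensional law to the points $0<a_1<a_2<\cdots$ of the determinantal Bessel process with parameter $0$ \cite{Fo}. Let $\nu(s)$ be the number of its points in $(0,s]$, and let $\mathcal F_s$ be the $\sigma$-field generated by the unlabelled points in $(s,\infty)$. Then $\nu(s)$ agrees almost surely with an $\mathcal F_s$-measurable variable \cite{Bu}, and $\bigcap_s\mathcal F_s$ is trivial \cite{OO,Ly}. As $s\to\infty$, we have $\E\nu(s)=O(\sqrt s)$ and $\Var\nu(s)\to\infty$, and the standardized $\nu(s)$ is asymptotically normal \cite{So}.

\smallskip
We first put (F2) in the form that we need. Below, $n^{o(1)}$ denotes deterministic factors that are uniform in $k$ and $t$. Since $\mu_k/n\le C\delta_k$, the rigidity bound also holds for $\bx$ and $\by$. So there is an event $\cG$, of probability tending to one, on which
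\[
|x_k-\mu_k|+|y_k-\mu_k|\le n^{o(1)}\delta_k\qquad\text{for all }k .
\]
For $|i-k|\le\sqrt n$, \eqref{eq:mu} gives $\delta_i\le C(1+|i-k|)\delta_k$ and $|\mu_i-\mu_k|\ge c|i-k|^{2/3}\delta_i$. Consequently, on $\cG$ and for $t\in I_k=[\mu_{k+1},\mu_k]$,
\begin{equation}\label{eq:rig}
|N_\bx(t)-k|+|N_\by(t)-k|\le n^{o(1)},
\end{equation}
and Lemma~\ref{lem:local}(ii) applies with $R=n^{o(1)}\delta_k$. We enlarge $I_1$ to $[\mu_2,4+n^{o(1)}\delta_1]$, so that on $\cG$ no component lies above it. Both statements remain true for this larger interval.

\begin{lemma}\label{lem:haarA}
On $\cG$ we have $A_\pm\le n^{o(1)}$. Moreover, $1/A_\pm=O_P(1)$.
\end{lemma}
\begin{proof}
We have $\Delta(t)=\int_0^t(N_\by-N_\bx)$. On $\cG$, \eqref{eq:rig} gives $|\Delta(t)|\le n^{o(1)}t$, and $\Delta$ vanishes for $t\ge5$ when $n$ is large. This proves the upper bound.

For the lower bound we test against high powers, following \cite{JKM}. The Fourier coefficients of $(2+2\cos\theta)^r$ are $c_s=\binom{2r}{r-s}$. By (F3),
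\[
\sum_ix_i^r=T^{-r}\sum_i\lambda_i^r=\sum_i\lambda_i^r-\binom{2r}{r-1}\,n(T-1)+o_P(1).
\]
The limit of $n(T-1)$ is $\zeta_1$, so the normalization cancels the term $s=1$. Hence, jointly for finitely many $r\ge2$,
\[
\sum_i(x_i^r-y_i^r)\Rightarrow Z_r:=\sum_{s=2}^r\sqrt{2s}\binom{2r}{r-s}\zeta_s .
\]
For fixed $s$ we have $\binom{2r}{r-s}/\binom{2r}r\to1$ as $r\to\infty$. Thus each coefficient of $Z_r/\sqrt{\Var Z_r}$ tends to $0$. By Lemma~\ref{lem:sign}, almost surely $Z_r>0$ for some $r\ge\alpha+2$.

Given $\varepsilon>0$, we can therefore choose $r_1$ and $\delta>0$ such that $\max_{\alpha+2\le r\le r_1}Z_r>\delta$ with probability greater than $1-\varepsilon$. On $\cG$, identity \eqref{eq:taylor} gives $\sum_i(x_i^r-y_i^r)\le r^25^{r-\alpha}A_+$ for these $r$. This shows that $1/A_+=O_P(1)$. The variable $A_-$ has the same law.
\end{proof}

\begin{lemma}\label{lem:haarvar}
For large $n$ and $\ell_k\ge n^{0.9}$, the standard deviation of $D(k)$ is at least $cn^{-0.3}$.
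\end{lemma}
\begin{proof}
Let $Q=\sum_ip_i^2$, and consider the vector field $V_i=p_i(p_i-Q)$. It is tangent to $\cP_n$ and to each of its facets. Its divergence within the hyperplane $\sum_ip_i=1$ is $2-(n+1)Q$. By (F1), the derivative along $V$ of the logarithm of the density is
\[
2\sum_{i<j}(p_i+p_j-Q)=2(n-1)-n(n-1)Q .
\]
Integration by parts gives $\E[V\cdot\nabla\Phi]=\E[\Phi\,((n^2+1)Q-2n)]$ for smooth $\Phi$. The choice $\Phi=1$ identifies $\E Q$, and so
\[
\E[V\cdot\nabla\Phi]=(n^2+1)\Cov(\Phi,Q).
\]
Take $\Phi=Q$. Since $\E T^3\ge1$, (F1) and (F3) yield
\[
(n^2+1)\Var Q\le2\,\E\sum_ip_i^3\le2n^{-3}\,\E\sum_i\lambda_i^3\le Cn^{-2}.
\]
Next take $\Phi=L_\bp(k)$, for which $V\cdot\nabla\Phi=\sum_{i\le k<j}p_ip_j(p_i-p_j)$. The Cauchy-Schwarz inequality gives
\[
\sqrt{\Var D(k)}=n\sqrt{2\Var\Phi}\ \ge\ \frac c{n^2}\,\E\sum_{i\le k<j}x_ix_j(x_i-x_j).
\]
All terms are nonnegative, and we bound some of them from below on $\cG$. If $k\le n/2$, the terms with $0.6n\le j\le0.7n$ give the lower bound $ck/n$. If $k>n/2$, the terms with $i\le n/4$ and $j\le k+\ell_k/2$ give $c(\ell_k/n)^3$. Both are at least $cn^{-0.3}$.
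\end{proof}

\begin{lemma}\label{lem:haarupper}
If $\alpha\le1/2$, then $\E[B\one_\cG]\le n^{-2\alpha+o(1)}$. If $\alpha>1/2$, then $\E[B\one_\cG]\le n^{-1-c}$ for some $c>0$ and all large $n$.
\end{lemma}
\begin{proof}
We work on $\cG$. For $t\in I_n$, Lemma~\ref{lem:local}(i) and \eqref{eq:rig} give $\gamma(t)\le n^{o(1)}t$. This interval thus contributes at most $n^{-2\alpha+o(1)}$ to $B$. For $k<n$ we have $t\asymp\mu_k$ on $I_k$, so by Lemma~\ref{lem:local}(ii) the contribution of $I_k$ is at most
\begin{equation}\label{eq:Ik}
n^{o(1)}\mu_k^{\alpha-2}\delta_k^2\ \one\{|D(k)|\le n^{o(1)}\delta_k\}.
\end{equation}
By \eqref{eq:mu}, for $1\le K\le n$,
\begin{equation}\label{eq:sumK}
\sum_{k:\,\ell_k\le K}\mu_k^{\alpha-2}\delta_k^2\le Cn^{-4/3}K^{1/3}+Cn^{-2\alpha}\sum_{\ell\le K}\ell^{2\alpha-2}.
\end{equation}
Taking $K=n$ settles the case $\alpha\le1/2$.

Let $\alpha>1/2$. The right side of \eqref{eq:sumK} is then at most $Cn^{-1}[(K/n)^{1/3}+(K/n)^{2\alpha-1}]$. With $K=n^{0.9}$, this disposes of the indices with $\ell_k\le n^{0.9}$. For the other indices, $D(k)$ is log-concave by (F1). By \eqref{eq:lc} and Lemma~\ref{lem:haarvar}, the event in \eqref{eq:Ik} has probability at most $n^{-2/3+0.3+o(1)}\le n^{-1/3}$. By \eqref{eq:sumK} with $K=n$, these indices contribute at most $n^{-4/3+o(1)}$ in expectation.
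\end{proof}

The matching lower bound needs a crossing among a bounded number of the smallest components.

\begin{lemma}\label{lem:haarlower}
We have $n^{-2\alpha}/B=O_P(1)$.
\end{lemma}
\begin{proof}
Let $\Sigma_k=a_1+\dots+a_k$. This variable is log-concave, as the limit of $4n^2\sum_{i\le k}x_{n+1-i}$. It has a density, because the law of $(a_1,\dots,a_k)$ is dominated by the $k$-point correlation measure of the process. Let $\sigma_k$ be its standard deviation.

We claim that $\sigma_k$ is unbounded. Otherwise $\Var a_k$ is bounded as well. Since $\Prob(a_k\le s)\le\E\nu(s)/k$, we have $\E a_k\ge ck^2$ for large $k$. The gaps $\E a_{k+1}-\E a_k$ therefore tend to infinity along a subsequence. If $s_k$ is the midpoint of such a gap, Chebyshev's inequality gives $\Prob(\nu(s_k)=k)\to1$. This contradicts the asymptotic normality in (F4), and the claim follows.

Restrict $k$ to a subsequence with $\sigma_k\to\infty$, and let $Z_k=(\Sigma_k-\E\Sigma_k)/\sigma_k$. Fix $s$. The sum $\sum_{i\le k}a_i\one\{a_i>s\}$ is determined by $\nu(s)$ and the points above $s$. By (F4) it is $\mathcal F_s$-measurable up to null sets. It differs from $\Sigma_k$ by at most $s\nu(s)$, which belongs to $L^2$. Hence every weak limit point of $Z_k$ is $\mathcal F_s$-measurable for all $s$. Such a limit is constant by tail triviality, and it has mean zero. Thus $Z_k$ converges weakly to $0$.

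Let primes denote an independent copy. Lemma~\ref{lem:sign}, applied to $(Z_k-Z_k')/\sqrt2$, shows that the sequence $d_k=\Sigma_k'-\Sigma_k$ takes both signs almost surely. None of its terms vanishes, so $d_{k-1}d_k<0$ for some $k\ge2$. Given $\varepsilon>0$, we can therefore choose $K$ and $\delta>0$ such that, with probability greater than $1-\varepsilon$, some $k\le K$ satisfies
\[
d_{k-1}d_k<-\delta,\qquad \delta<a_k,a_k'<1/\delta .
\]
This is an open condition on finitely many points. By (F4), $4n^2D(n-k)\Rightarrow d_k$, jointly with the rescaled smallest components. Lemma~\ref{lem:local}(iii), at the index $n+1-k$, now gives $B\ge c_\delta\,n^{-4}\,n^{-2(\alpha-2)}=c_\delta\,n^{-2\alpha}$ with probability at least $1-\varepsilon$ for large $n$, where $c_\delta>0$ does not depend on $n$.
\end{proof}

\begin{theorem}\label{thm:haar}
Let $\bp,\bq$ be the Schmidt spectra of two independent Haar-random states of $\mathbb{C}^n\otimes\mathbb{C}^n$.
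\begin{enumerate}
\item[(i)] If $0<\alpha\le1/2$, then $\ln(\beta^*-\alpha)/\ln n\to1-2\alpha$ in probability.
\item[(ii)] If $\alpha>1/2$, there is $c=c(\alpha)>0$ such that $\Prob(\beta^*-\alpha\le n^{-c})\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (F2), $\frac1n\sum_ix_i^\alpha\to\int_0^4t^\alpha\rho(t)\,dt>0$ in probability. Lemmas~\ref{lem:haarA} and~\ref{lem:haarupper} give $A_\pm=o_P(n)$, $1/A_\pm=O_P(1)$ and $B=o_P(1)$. Hence \eqref{eq:crit} holds in probability. By Lemma~\ref{lem:haarA}, $\ln A_\pm/\ln n\to0$ in probability.

If $\alpha\le1/2$, Lemmas~\ref{lem:haarupper} and~\ref{lem:haarlower} show that $\ln B/\ln n\to-2\alpha$ in probability, which proves (i). If $\alpha>1/2$, Lemma~\ref{lem:haarupper} gives $nB=O_P(n^{-c})$, which proves (ii) after decreasing $c$.
\end{proof}

\begin{corollary}\label{cor:haar}
Fix $\beta>\alpha>0$. For the Schmidt spectra of two independent Haar-random states of $\mathbb{C}^n\otimes\mathbb{C}^n$, the probability that \eqref{eq:sm} fails tends to $0$ if $\alpha<1/2$ and to $1$ if $\alpha>1/2$.
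\end{corollary}
\begin{proof}
By Theorem~\ref{thm:haar}, $\beta^*$ tends in probability to $\infty$ in the first case and to $\alpha$ in the second.
\end{proof}

At $\alpha=1/2$, Theorem~\ref{thm:haar} gives only $\beta^*-\alpha=n^{o_P(1)}$, and we do not determine the limiting probability of a violation.

For $\beta=1$, the two corollaries quantify the failure of supermodularity found in \cite{YS} for R\'enyi entropies of order $\alpha\in(0,1)$. Nearly every uniformly random pair is a counterexample at each of these orders. Nearly every pair of Haar-random states is a counterexample when $1/2<\alpha<1$, and nearly none is when $0<\alpha<1/2$.

\end{document}
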